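# The Critical Rate of Distributed Power Management: A Dichotomy and a Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

We study when distributed power control is as good as centralized scheduling. Each link of a wireless network has a peak power limit and a target for its long-run Shannon rate, and receivers treat interference as noise. The channel is static or fades independently from slot to slot, and powers are chosen before the current fading is seen. The fading has finite variance and a lower tail at most a constant multiple of Rayleigh's. We consider a dual averaging rule in which each link stores one number and observes only its own rate. We call the rule optimal on a network if it meets the targets whenever any centralized policy can, with the least average power on every link.

For every such fading law, drawn independently across transmitter–receiver pairs, and every bound $\Lambda$ on the peak signal-to-noise ratio, we prove a dichotomy at a critical rate $R_c(\Lambda)$. Consider the networks whose targets are all at least $R$. If $R>R_c(\Lambda)$, the rule is optimal on all of them, whatever their size and cross gains. If $R<R_c(\Lambda)$, it is NP-hard to decide whether the targets can be met at all. We also locate the transition: $R_c(\Lambda)=(\frac23+o(1))\log\Lambda$ as $\Lambda\to\infty$. More precisely, it is $\frac23\log\Lambda+O(1)$ for static channels and $\frac23\log\Lambda+\frac13\log\log\Lambda+O(1)$ for Rayleigh fading.

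*Key words:* power management; online learning; scheduling; computational threshold.

## 1. Introduction

Target-rate power management asks the links of a wireless network to deliver prescribed throughputs with as little power as possible. Two approaches have grown up around this task. In distributed power control, which goes back to Foschini and Miljanic (1993), each transmitter reacts to its own measurements and the powers settle at constant levels. In scheduling, the network alternates between power profiles, silencing some links so that others can run faster. Scheduling can do more, but it requires the links to coordinate.

Zhou, Mertikopoulos, Moustakas, Bambos and Glynn (2021) advanced the first approach in stochastic networks. They designed a game in which dual averaging converges almost surely to a constant power vector, despite persistent fading. That vector is the least one meeting signal-to-interference-plus-noise ratio (SINR) targets on the *mean* channel. The question behind their work is broader: can a distributed, real-time rule deliver the required service with minimum power on the fluctuating channel itself? To answer it, one must count the rate actually delivered and compare against all policies, including those whose powers never settle.

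We give such an answer for networks classified by their smallest rate target and their largest peak signal-to-noise ratio (SNR). Above a critical rate, a simple learning rule is exactly optimal. Below it, no polynomial-time algorithm can always decide feasibility unless P = NP, even with full knowledge of the network. Thus there is no range of rates in which an efficient central planner solves the problem and distributed learning does not.

### 1.1. Our Contributions and Related Work

All results concern the model of Section 2: peak power limits, interference treated as noise, and slot-wise independent fading that satisfies Assumption 1 and is unknown at transmission time.

1. **Exact Optimality Against Centralized Policies.** We give a condition under which the learned constant powers minimize every link's average power among all policies (Theorem 3). The condition involves neither the cross gains nor the number of links. For static channels with peak SNRs at most $\Lambda$ and SINR targets at least $r$, where $r\le\Lambda$, it reads $r^3\ge6\Lambda^2$. It therefore also shows when no schedule improves on the Foschini–Miljanic point.

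   The closest earlier results are those of Geng et al. (2015) and Yi and Caire (2016). They give conditions on the cross gains under which time sharing does not enlarge the region of generalized degrees of freedom, a high-SNR limit taken with a fixed number $N$ of links. The exponent $2/3$ can be anticipated from the condition of Geng et al. Their converse covers all codes, which ours does not. At finite SNR, however, it leaves a gap of $\log_2(3N)$ bits per link, so it does not identify minimum powers. Exact comparisons with time or frequency sharing are known for two links, for symmetric networks and under strong interference (see Charafeddine et al. 2012, Zhao and Pottie 2013). Our result has no gap and holds for arbitrary cross gains and arbitrary $N$.

   The learning rule is not the novelty. It is the dual averaging scheme of Zhou et al. (2021), driven by the rate deficit. Related stochastic updates appear in Ulukus and Yates (1998) and Chandak et al. (2025), and our convergence proof uses the comparison argument of Yates (1995).

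2. **A Dichotomy.** We show that a single network on which learning is not optimal makes feasibility NP-hard for every lower rate floor, with the same fading law and SNR bound (Theorem 2). Scheduling and spectrum management are known to be NP-hard in general (Arikan 1984, Luo and Zhang 2008, Liu 2017). What is new is that hardness begins exactly where the optimality of learning ends.

   Dichotomies of this kind are known for spin systems and valued constraint satisfaction (Sly 2010, Thapper and Živný 2016). Our reduction uses the long code and Fourier decoding (Bellare et al. 1998, Håstad 2001), a restriction to linear functions in the spirit of Guruswami et al. (2016), and the repeated coloring game used by Feige et al. (2002). The main new step builds a covariance test out of wireless links, starting from an arbitrary counterexample.

3. **The Two-Thirds Law.** For every admissible fading law, the critical rate is asymptotically two thirds of $\log\Lambda$. We determine it up to an additive constant for static, lognormal, Nakagami (shape at least 1), Rayleigh and Rician channels (Theorem 2).

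## 2. Model and Motivation

### 2.1. Setup

There are $N$ links. We choose units so that every peak power and every noise power is 1. A power profile is then a vector $\mathbf p\in\mathcal P=[0,1]^N$. In slot $t$, the gain from transmitter $j$ to receiver $i$ is $g_{ij}H^t_{ij}$. Here $g_{ij}\ge0$ is fixed, $g_{ii}>0$ is the peak SNR of link $i$, and the matrices $H^t$ are iid.

**ASSUMPTION 1.** *There is $\sigma\ge1$ such that, for all $i,j$:*

1. *$\mathbf E[H_{ij}]=1$, $\mathbf E[H_{ij}^2]\le\sigma$, and $\mathbf P(H_{ij}\le x)\le\sigma x$ for all $x\ge0$.*
2. *$H_{ii}$ is independent of $(H_{ij})_{j\ne i}$.*

The static channel $H_{ij}\equiv1$ satisfies this assumption, as do the other laws named in Section 1.1. The mean rate of link $i$, in nats, is
$$\rho_i(\mathbf p)=\mathbf E\log\Big(1+\frac{g_{ii}H_{ii}p_i}{I_i(\mathbf p)}\Big),\qquad I_i(\mathbf p)=1+\sum_{j\ne i}g_{ij}H_{ij}p_j .$$
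The function $\rho_i$ is continuous, strictly increasing in $p_i$ and nonincreasing in the other powers. Link $i$ has a target $R_i>0$, and we write $r_i=e^{R_i}-1$.

**LEMMA 1.** *Let $c_0=1+\log\sigma$ and $s_i(\mathbf p)=g_{ii}p_i/\mathbf E[I_i(\mathbf p)]$. Then*
$$\log s_i(\mathbf p)-c_0\le\rho_i(\mathbf p)\le\log(1+s_i(\mathbf p))+c_0,\qquad \rho_i(\mathbf p)\le\log(1+g_{ii}p_i).$$

*Proof:* Each $H_{ij}$ stochastically dominates a uniform variable on $[0,1/\sigma]$, so $\mathbf E\log H_{ij}\ge-c_0$. The ratio $I_i/\mathbf E I_i$ is a convex combination of 1 and the $H_{ij}$. Concavity of the logarithm therefore gives $\log\mathbf EI_i-c_0\le\mathbf E\log I_i\le\log\mathbf EI_i$.

Now write $\rho_i=\mathbf E\log(I_i+g_{ii}H_{ii}p_i)-\mathbf E\log I_i$. Dropping $I_i$ from the first term gives the lower bound, and Jensen's inequality on that term gives the upper bound. The last bound follows from $I_i\ge1$ and Jensen's inequality. ∎

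### 2.2. Policies and Schedules

A *policy* is any random sequence $\mathbf P^t\in\mathcal P$ with $\mathbf P^t$ independent of $H^t$. It may be centralized and may use all the gains $g_{ij}$, the fading law, all past fading and shared randomness. It *meets the targets* if $\liminf_T T^{-1}\sum_{t<T}\mathbf E\rho_i(\mathbf P^t)\ge R_i$ for all $i$. Its average power on link $i$ is $\liminf_T T^{-1}\sum_{t<T}\mathbf E P_i^t$.

**DEFINITION 1.** A *schedule* is a probability measure $\mu$ on $\mathcal P$. It is *$\eta$-feasible* if $\mathbf E_\mu\rho_i(\mathbf p)\ge R_i-\eta$ for all $i$, and *feasible* if this holds with $\eta=0$. A vector is feasible if the point mass at it is.

It suffices to study schedules. Independent draws from a feasible schedule form a policy that meets the targets. Conversely, take such a policy and a link $i$. Choose horizons $T$ along which its average power on link $i$ is attained, and average the laws of $\mathbf P^0,\dots,\mathbf P^{T-1}$. Any weak limit point is a feasible schedule with the same average power on link $i$.

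### 2.3. Motivation

Solving the mean channel does not solve this problem, for two reasons. First, it need not deliver the target. A lone link at power $r_i/g_{ii}$ obtains $\mathbf E\log(1+r_iH_{ii})<R_i$ whenever its fading is nondegenerate. This is easily repaired by changing the designed game.

The second reason is harder to address. Rates are convex in the interference, so a link benefits when its neighbors' powers fluctuate. They are also not concave in the logarithms of the powers. Hence Jensen's inequality, in either coordinate system, does not show that constant powers are a good choice.

## 3. Power Control via Dual Averaging on Rate Deficits

### 3.1. The Designed Game

Give link $i$ the utility $U_i(\mathbf p)=\int_0^{p_i}\big(R_i-\rho_i(x,\mathbf p_{-i})\big)\,dx$. Its marginal utility is the rate deficit $v_i=R_i-\rho_i$. Its best response $B_i(\mathbf p)\in(0,1]$ is the power at which its rate equals $R_i$, or 1 if there is no such power. The map $B$ is nondecreasing.

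**LEMMA 2.** *The game has a unique Nash equilibrium $\mathbf p^*$. Moreover:*

1. *If $\mathbf p\le B(\mathbf p)$ and $\mathbf q\ge B(\mathbf q)$, then $\mathbf p\le\mathbf q$.*
2. *If a vector $\mathbf q$ is feasible, then $\mathbf p^*$ is feasible and $\mathbf p^*\le\mathbf q$.*

*Proof:* For Statement 1, note that $\mathbf q>0$. Suppose $\lambda=\max_jp_j/q_j>1$, with the maximum attained at $i$. Then $B_i(\mathbf q)\le q_i<1$, so $\rho_i(\mathbf q)\ge R_i\ge\rho_i(\mathbf p)$. But the noise is positive, so $\rho_i(\mathbf p)\ge\rho_i(\lambda\mathbf q)>\rho_i(\mathbf q)$, a contradiction.

Tarski's theorem gives a fixed point of $B$, and Statement 1 makes it unique. A feasible $\mathbf q$ satisfies $\mathbf q\ge B(\mathbf q)$, so $\mathbf p^*\le\mathbf q$. If $p_i^*<1$, then $\rho_i(\mathbf p^*)=R_i$. Otherwise $p_i^*=q_i=1$ and $\rho_i(\mathbf p^*)\ge\rho_i(\mathbf q)\ge R_i$. ∎

### 3.2. The Algorithm

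---
**Algorithm 1** Dual Averaging on Rate Deficits

1: Each link $i$ picks any $Y_i^0\in\mathbf R$.
2: **for** $t=0,1,2,\dots$ and each link $i$ **do**
3: &emsp; Transmit at power $P_i^t=\min\{1,\max\{0,Y_i^t\}\}$ and observe the resulting $\mathrm{SINR}_i^t$.
4: &emsp; $Y_i^{t+1}=Y_i^t+\frac1{t+1}\big(R_i-\log(1+\mathrm{SINR}_i^t)\big)$
5: **end for**

---

**THEOREM 1.** *Under Assumption 1, $\mathbf P^t\to\mathbf p^*$ almost surely on every network, feasible or not.*

*Proof:* Write the observed deficit as $v_i(\mathbf P^t)+\xi_i^t$. The $\xi_i^t$ are martingale differences with bounded variance, so $\sum_t\xi_i^t/(t+1)$ converges almost surely. On this event put $Z_i^t=Y_i^t+\sum_{k\ge t}\xi_i^k/(k+1)$. Then
$$Z_i^t-Y_i^t\to0,\qquad Z_i^{t+1}=Z_i^t+v_i(\mathbf P^t)/(t+1).$$
Let $\overline{\mathbf p}$ and $\underline{\mathbf p}$ be the componentwise upper and lower limits of $\mathbf P^t$.

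Suppose $B_i(\overline{\mathbf p})<c<c'<1$. Then $v_i(c,\overline{\mathbf p}_{-i})<0$. By monotonicity and continuity, there is $\delta>0$ such that, for large $t$, $Z_i^t\ge c'$ implies $v_i(\mathbf P^t)\le-\delta$. The increments of $Z_i^t$ vanish and the step sizes have infinite sum, so $\limsup Z_i^t\le c'$. This proves $\overline{\mathbf p}\le B(\overline{\mathbf p})$.

The same argument with $0<c'<c<B_i(\underline{\mathbf p})$ gives $\underline{\mathbf p}\ge B(\underline{\mathbf p})$. By Lemma 2, $\overline{\mathbf p}\le\mathbf p^*\le\underline{\mathbf p}$. ∎

In particular, Algorithm 1 has long-run rates $\rho_i(\mathbf p^*)$ and average powers $p_i^*$.

### 3.3. The Critical Rate

**DEFINITION 2.** *Learning is optimal* on a network if, whenever $\mu$ is a feasible schedule, $\mathbf p^*$ is feasible and $\mathbf E_\mu[\mathbf p]\ge\mathbf p^*$ componentwise.

A *fading law* is the law of a scalar $H$ satisfying the first part of Assumption 1. Given such a law, let $\mathcal C(R,\Lambda)$ be the class of networks in which the $H_{ij}$ are independent copies of $H$, and $R_i\ge R$ and $g_{ii}\le\Lambda$ for every $i$. The number of links and the cross gains are unrestricted. Define
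$$R_c(\Lambda)=\inf\{R>0:\ \text{learning is optimal on every network in }\mathcal C(R,\Lambda)\}.$$
This is finite, because no schedule is feasible when $R>\log(1+\Lambda)$. We can now state the main result.

**THEOREM 2.** *Fix a fading law.*

1. *Let $R>R_c(\Lambda)$. If some policy meets the targets of a network in $\mathcal C(R,\Lambda)$, then so does Algorithm 1, and no such policy uses less average power on any link.*
2. *Let $0<R<R_c(\Lambda)$. There is $\eta>0$ such that, for networks in $\mathcal C(R,\Lambda)$ with rational gains and targets, it is NP-hard to distinguish those with a feasible schedule from those with no $\eta$-feasible schedule.*
3. *As $\Lambda\to\infty$,*
$$\tfrac23\log\Lambda-O(1)\le R_c(\Lambda)\le\tfrac23\log\Lambda+\tfrac13\log\log\Lambda+O(1).$$
*The lower bound is tight up to $O(1)$ if $\mathbf E[1/H]<\infty$. The upper bound is tight up to $O(1)$ if $\liminf_{x\downarrow0}\mathbf P(H\le x)/x>0$. The constants depend only on the fading law.*

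Statement 1 follows from the definition of $R_c$ and Theorem 1. The substance lies in Statements 2 and 3, which are proved in Sections 5 and 6. The first tightness condition covers static channels, lognormal fading and Nakagami fading with shape above 1. The second covers Rayleigh and Rician fading.

**REMARK 1.** Above $R_c$, the decision problem in Statement 2 is solvable in randomized polynomial time, given samples of $H$. Start at $p_i=r_i/g_{ii}$ and estimate rates to accuracy $\eta/4$. While some estimate is below $R_i-\eta/2$, multiply that $p_i$ by $e^{\eta/4}$. Reject if a power exceeds 1, and accept if the process stops. For fixed $R$, $\Lambda$ and $\eta$, this takes $O(N)$ updates. An updated link is still below its target, so $\mathbf p\le\mathbf p^*$ persists on a feasible network, which is therefore accepted. Any accepted vector is $\eta$-feasible.

## 4. Theoretical Guarantees at High Rates

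In this section we use only Assumption 1, so the cross gains may fade in a correlated way. Define
$$M=\max\Big\{1,\max_i\frac{g_{ii}}{r_i}\Big\},\qquad m_i=\max\Big\{1,\mathbf E\frac1{H_{ii}+1/g_{ii}}\Big\}.$$
Thus $M$ is the largest margin between a link's peak SNR and its SINR target.

**THEOREM 3.** *Suppose that $r_i\ge864\,\sigma^4m_iM^2$ for all $i$, or that the channel is static and $r_i\ge6M^2$ for all $i$. Then learning is optimal. Moreover, every feasible schedule $\mu$ satisfies*
$$\mathbf E_\mu\Big[\frac{p_i}{p_i^*}\Big]\ge1+\frac1{4M}\,\mathbf E_\mu\Big[\Big(\frac{p_i}{p_i^*}-1\Big)^2\Big]\quad\text{for all }i.\tag1$$

The proof finds one concave function of power, a shifted logarithm, in which every rate lies below its tangent plane at the equilibrium.

### 4.1. A Measure of Fluctuation

For $b,z\ge0$, not both zero, let
$$\Gamma_b(z)=\int_1^z\frac{t-1}{t+b}\,dt=z-1-\psi_b(z),\qquad\psi_b(z)=(1+b)\log\frac{z+b}{1+b}.$$

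**LEMMA 3.** *$\Gamma_b(z)$ is nonincreasing and convex in $b$, and concave in $1/b$. If $z\in[0,M]$ and $b\le b'$, then*
$$\Gamma_b(z)\ge\frac{(z-1)^2}{2(M+b)},\qquad\Gamma_{b'}(z)\le\frac{M+b}{M+b'}\,\Gamma_b(z).$$

*Proof:* $\Gamma_b(z)$ is the integral of $|t-1|/(t+b)$ over the interval between 1 and $z$. Each claim follows from the corresponding property of the integrand, using $t\le M$ for the last two. ∎

The next lemma concerns one receiver in one fading state. At a reference profile, $S$ is its SINR, $I$ is its interference plus noise, and $\Theta_j$ is the share of $I$ due to link $j$. Its own power is then multiplied by $z$, and the other powers by $z_j$.

**LEMMA 4.** *Let $S>0$, $I\ge1$ and $\Theta_j\ge0$, with $\sum_j\Theta_j=1-1/I$. Let $z,z_j\in[0,M]$. Put $u=1/I+\sum_j\Theta_jz_j$ and $\varepsilon=1/(1+S)$. Then*
$$\log\frac{1+Sz/u}{1+S}\le(1-\varepsilon)\Big[z-1-\Gamma_{2M/S}(z)-\sum_j\Theta_j(z_j-1)\Big]+(1+2\varepsilon)\sum_j\Theta_j\Gamma_{1/I}(z_j).$$

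*Proof:* Let $\Delta$ be the left side. Put $b=1/S$, $c=2bM$ and $w=(c-bu)/(c-b)$. Since $0<u\le M$, we have $c-bu\ge bM$. Concavity of the logarithm gives
$$(1+b)\log\frac{z+bu}{1+b}+(c-b)\log w\le\psi_c(z).$$
As $\Delta=\log\frac{z+bu}{1+b}-\log u$, it follows that
$$(1+b)\Delta\le\psi_c(z)-(c-b)\log w-(1+b)\log u.$$
Using $-\log w\le1/w-1$ and then Lemma 3,
$$-(c-b)\log w\le b(u-1)+\frac{b^2(u-1)^2}{c-bu}\le b(u-1)+2b\,\Gamma_0(u).$$
Since $\log u=u-1-\Gamma_0(u)$, we obtain
$$(1+b)\Delta\le\psi_c(z)-(u-1)+(1+3b)\Gamma_0(u).\tag2$$

Next, $u-1=\sum_j\Theta_j(z_j-1)$. If $I>1$, put $k=1/(I-1)$. Then $u$ is the convex combination of the numbers $(z_j+k)/(1+k)$ with weights $(1+k)\Theta_j$. Hence $\log u\ge\sum_j\Theta_j\psi_k(z_j)$, and so
$$\Gamma_0(u)\le\sum_j\Theta_j\Gamma_k(z_j)\le\sum_j\Theta_j\Gamma_{1/I}(z_j).$$
If $I=1$, both ends of this inequality are zero. Substitute it into (2) and divide by $1+b$, noting that $1/(1+b)=1-\varepsilon$ and $(1+3b)/(1+b)=1+2\varepsilon$. ∎

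### 4.2. A Global Tangent Inequality

**LEMMA 5.** *Assume the hypothesis of Theorem 3, and let $\mathbf q\in\mathcal P$ satisfy $\rho_i(\mathbf q)=R_i$ for all $i$. There are $\beta\in(0,1)$, $\theta_{ij}\ge0$ and $d_i>\sum_{j\ne i}\theta_{ij}$ such that, for every $\mathbf p\in\mathcal P$, the ratios $z_j=p_j/q_j$ lie in $[0,M]$ and*
$$\rho_i(\mathbf p)-R_i\le d_i\psi_\beta(z_i)-\sum_{j\ne i}\theta_{ij}\psi_\beta(z_j)\quad\text{for all }i.\tag3$$

*Proof:* Lemma 1 gives $g_{jj}q_j\ge r_j$, so $z_j\le M$. Fix $i$ and put
$$x=g_{ii}q_i,\quad y_j=g_{ij}q_j,\quad I=I_i(\mathbf q),\quad J=\mathbf EI,\quad S=\frac{xH_{ii}}I,\quad\Theta_j=\frac{y_jH_{ij}}I,\quad\varepsilon=\frac1{1+S}.$$
Define $d_i=\mathbf E[1-\varepsilon]$ and $\theta_{ij}=\mathbf E[(1-\varepsilon)\Theta_j]$. Then $d_i-\sum_j\theta_{ij}=\mathbf E[(1-\varepsilon)/I]>0$. Taking expectations in Lemma 4, we see that (3) follows once we show, for $z\in[0,M]$ and each $j$ with $y_j>0$,
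$$\mathbf E[(1-\varepsilon)\Gamma_{2M/S}(z)]\ge d_i\Gamma_\beta(z),\tag4$$
$$\mathbf E[(1+2\varepsilon)\Theta_j\Gamma_{1/I}(z)]\le\theta_{ij}\Gamma_\beta(z).\tag5$$

*Static channel.* Take $\beta=1/(3M)$. Here $S=r_i\ge6M^2$, so $2M/S\le\beta$, which gives (4). Also $I=x/r_i\le M$. With $h=M^{-2}\le1$, Lemma 3 gives
$$\frac{1+2\varepsilon}{1-\varepsilon}\,\Gamma_{1/I}\le\Big(1+\frac3{r_i}\Big)\Gamma_{1/M}\le\frac{(1+h/2)(1+h/3)}{1+h}\,\Gamma_\beta\le\Gamma_\beta,$$
which is (5).

*Fading channel.* Take $\beta=1/(36\sigma^2M)$ and $\bar\varepsilon=\beta/(4M)$. Lemma 1 gives $1+r_i\le e\sigma(1+x/J)$. Since $r_i\ge2e\sigma$, this yields $J/x\le6\sigma/r_i$. Together with $x\le Mr_i$ and the hypothesis, we get
$$J\le6\sigma M,\qquad\frac{\sigma Jm_i}x\le\frac{6\sigma^2m_i}{r_i}\le\bar\varepsilon.\tag6$$

Because $I\ge1\ge x/g_{ii}$, we have $\varepsilon\le I/\big(x(H_{ii}+1/g_{ii})\big)$. The independence of $H_{ii}$ then gives $\mathbf E\varepsilon\le Jm_i/x$ and $\mathbf E[\varepsilon\Theta_j]\le y_jm_i/x$. By Cauchy–Schwarz, $\mathbf E[H_{ij}I]\le\sigma J$ and
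$$\mathbf E\Theta_j=y_j\mathbf E[H_{ij}/I]\ge\frac{y_j}{\mathbf E[H_{ij}I]}\ge\frac{y_j}{\sigma J}.$$
Combining these bounds with (6) and $\mathbf E[I\Theta_j]=y_j$, we find
$$\mathbf E\varepsilon\le\bar\varepsilon,\qquad\mathbf E[\varepsilon\Theta_j]\le\bar\varepsilon\,\mathbf E\Theta_j,\qquad\mathbf E[I\Theta_j]\le6\sigma^2M\,\mathbf E\Theta_j.\tag7$$

To prove (4), reweight the fading distribution by $1-\varepsilon$. Since $(1-\varepsilon)/S=\varepsilon$, the reweighted mean of $2M/S$ is at most $2M\bar\varepsilon/(1-\bar\varepsilon)\le\beta$. As $\Gamma_b$ is convex and nonincreasing in $b$, Jensen's inequality gives (4).

To prove (5), reweight by $(1+2\varepsilon)\Theta_j$. By (7), the reweighted mean of $I$ is at most $18\sigma^2M=1/(2\beta)$. As $\Gamma_{1/I}$ is concave and nondecreasing in $I$, the left side of (5) is at most
$$(1+2\bar\varepsilon)\,\mathbf E[\Theta_j]\,\Gamma_{2\beta}(z)\le\frac{(1+2\bar\varepsilon)(1+4\bar\varepsilon)}{1+8\bar\varepsilon}\,\mathbf E[\Theta_j]\,\Gamma_\beta(z)\le(1-\bar\varepsilon)\,\mathbf E[\Theta_j]\,\Gamma_\beta(z).$$
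Here we used Lemma 3 and $\bar\varepsilon\le1/16$. Finally, $(1-\bar\varepsilon)\mathbf E\Theta_j\le\theta_{ij}$ by (7). ∎

### 4.3. Optimality of Learning

*Proof of Theorem 3:* Let $\mu$ be feasible and let $D=\{i:\rho_i(\mathbf p^*)<R_i\}$. Links outside $D$ meet their targets with equality, and links in $D$ have $p_i^*=1$.

Since $\mu$ is feasible, each link can meet its target at full power without interference. So each $i\in D$ has an interferer, and we can multiply the cross gains into receiver $i$ by a factor in $[0,1)$ to make its rate at $\mathbf p^*$ exactly $R_i$. Denote the rates of the modified network by $\tilde\rho_i\ge\rho_i$.

The hypothesis does not involve cross gains, so Lemma 5 applies to the modified network with $\mathbf q=\mathbf p^*$. Put $a_i=\mathbf E_\mu\psi_\beta(z_i)$. Then
$$0\le\mathbf E_\mu\tilde\rho_i-R_i\le d_ia_i-\sum_{j\ne i}\theta_{ij}a_j.\tag8$$
At an index minimizing $a_i$, the right side is at most $(d_i-\sum_j\theta_{ij})a_i$. Hence every $a_i\ge0$, that is, $\mathbf E_\mu z_i\ge1+\mathbf E_\mu\Gamma_\beta(z_i)$. Lemma 3 now gives (1).

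It remains to show that $D$ is empty. If $i\in D$, then (1) forces $p_i=1$ almost surely under $\mu$. So $a_i=0$, and (8) gives $\mathbf E_\mu\tilde\rho_i\le R_i$. But by (1), each interferer of $i$ transmits with positive probability, and its gain was strictly reduced. Thus $\mathbf E_\mu\tilde\rho_i>\mathbf E_\mu\rho_i\ge R_i$, a contradiction. ∎

## 5. Hardness Below the Critical Rate

Fix a fading law, $\Lambda$ and $0<R<R_c(\Lambda)$. All networks in this section belong to $\mathcal C(R,\Lambda)$.

**REMARK 2.** The proof of Statement 2 of Theorem 2 has three steps.

1. From a network on which learning is not optimal, we build a *cell*. In a cell, one power is forced to fluctuate and a second is forced to mirror it.
2. We prescribe the covariance between two cells by adding *listeners*, which are links that receive interference but cause none.
3. We show that prescribed covariances of bounded random variables can encode an NP-hard labeling problem.

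### 5.1. Cells and Listeners

**LEMMA 6.** *There are $V>0$ and a rational $g\le\Lambda$ with $\mathbf E\log(1+gH)>R$ for which the following holds. For every $\delta\in(0,1)$ there is a rational $\kappa>0$ such that, for every $\tau>0$, one can find:*

- *a network with rational data that has a feasible schedule (the cell);*
- *two of its links, numbered 1 and 2, constants $\bar p_1,\bar p_2\in[0,1]$, and $\eta_0>0$,*

*such that, under every $\eta_0$-feasible schedule, $X=p_1-\bar p_1$ and $X'=\kappa(p_2-\bar p_2)$ satisfy*
$$|\mathbf EX|\le\tau,\qquad|\mathbf EX'|\le\tau,\qquad|\mathbf EX^2-V|\le\delta,\qquad\mathbf E(X+X')^2\le\delta^2.\tag9$$

The proof is in Appendix A. The mirror comes from water-filling: a link on a tight budget must lower its power when its interference rises. Note that $|X|\le1$ always.

**LEMMA 7.** *There is $C_1\ge1$ such that, for every $\delta\in(0,1)$, there are a cell with $\tau\le\delta$ and a number $\eta\in(0,\eta_0]$ with the following property. Given $K\in[0,1]$ and two copies $\alpha,\alpha'$ of the cell, one can add two listeners with rational data so that:*

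1. *If both copies meet their targets and $|\mathbf E[X_\alpha X_{\alpha'}]-KV|\le2\delta$, then both listeners meet their targets at full power.*
2. *Every $\eta$-feasible schedule satisfies $|\mathbf E[X_\alpha X_{\alpha'}]-KV|\le C_1\delta$.*

*Proof:* Both listeners have direct gain $g$ and hear link 1 of $\alpha$ with a small rational gain $b$. Listener $+$ also hears link 1 of $\alpha'$ with gain $b$. Listener $-$ instead hears link 2 of $\alpha'$ with gain $b\kappa$. Since listeners cause no interference, we may assume that they use full power.

Let $F(\iota)=\mathbf E\log(1+gH/(1+\iota))$. Its second derivative is bounded and continuous, and $F''(0)>0$. Write a listener's interference as $b(H'y+H''y')$, where $y,y'\in[0,1+\kappa]$ are the scaled powers it hears. By Taylor's theorem and dominated convergence, its rate is
$$F(0)+bF'(0)(y+y')+b^2F''(0)\Big[\tfrac12\mathbf E[H^2](y^2+y'^2)+yy'\Big]+o(b^2),$$
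uniformly in $y,y'$. Choose $b$ so small that the remainder is at most $\delta b^2$ in absolute value and $b(1+\kappa)\le1$. Then take the cell with $\tau=b\delta$.

Now average over a schedule under which both copies satisfy (9). The terms linear in $X$ and $X'$ contribute $O(\delta b^2)$. Also $\mathbf EX'^2=V+O(\delta)$ and $\mathbf E[X_\alpha X'_{\alpha'}]=-\mathbf E[X_\alpha X_{\alpha'}]+O(\delta)$. The two average rates are therefore
$$A_\pm+b^2F''(0)\big(\pm\mathbf E[X_\alpha X_{\alpha'}]+e_\pm\big),\qquad|e_\pm|\le C_0\delta.$$
Here $A_\pm$ does not depend on the schedule, and $C_0$ depends only on $g$ and the fading law.

Choose rational targets $A_\pm+b^2F''(0)(\pm KV-c_\pm\delta)$ with $c_\pm\in[C_0+2,C_0+3]$. For small $b$ they exceed $R$, since they tend to $F(0)$. Statement 1 is immediate. Statement 2 holds with $\eta=\min\{\eta_0,\ \delta b^2F''(0)\}$ and $C_1=2C_0+4$. ∎

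### 5.2. The Labeling Problem

We use two published results. First, for some $\epsilon>0$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least an $\epsilon$ fraction of the edges monochromatic (Petrank 1994). Second, fix $\epsilon',\zeta>0$ and a bound on the answer sets. Then there is $k$ such that the $k$-fold parallel repetition of every two-prover one-round game of value at most $1-\epsilon'$ has value at most $\zeta$ (Raz 1998).

A *labeling instance* has nodes $w$ with label sets $L_w$, nodes $u$ with label sets $L_u$, and constraints $(u,w,\pi)$ with $\pi:L_w\to L_u$. A labeling satisfies such a constraint if $\pi(\ell_w)=\ell_u$.

**FACT 1.** For every $\zeta>0$, it is NP-hard to distinguish the following cases, with label sets whose sizes depend only on $\zeta$.

- *Yes:* There is a random labeling that always satisfies all constraints and makes each $\ell_w$ uniform on $L_w$.
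- *No:* No labeling satisfies more than a $\zeta$ fraction of the constraints.

To see this, label the vertices of a graph by colors and its edges by ordered pairs of distinct colors. Require each edge to agree with each of its endpoints. In the no case this game has value at most $1-\epsilon/2$, and we repeat it $k$ times. In the yes case, take a proper coloring and permute the three colors uniformly and independently in each coordinate.

### 5.3. The Reduction

*Proof of Theorem 2, Statement 2:* Apply Fact 1 with $\zeta=V/10$. This fixes the label sets. Then apply Lemma 7 with a sufficiently small constant $\delta$. Below, $O(\cdot)$ hides constants that depend on neither $\delta$ nor the instance.

**Construction.** For every node $v$ and every string $\omega\in\{\pm1\}^{L_v}$, create a cell $(v,\omega)$, and write $X_v(\omega)$ for its variable $X$. Distinct cells do not interfere.

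For a constraint $(u,w,\pi)$, consider the cells belonging to $u$ or $w$. Associate with each a string on $L_w$: the string $\omega$ for $(w,\omega)$, and $\omega\circ\pi$ for $(u,\omega)$. To every pair of these cells attach the listeners of Lemma 7, with $K$ equal to the fraction of coordinates on which their strings agree.

The network has size linear in the instance. All its gains and targets come from a fixed finite set of rationals.¹

**Yes case.** Draw the random labeling. Independently, draw two independent power profiles $\boldsymbol\xi_{+1},\boldsymbol\xi_{-1}$ from a feasible schedule of the cell. Let cell $(v,\omega)$ use the profile $\boldsymbol\xi_{\omega(\ell_v)}$, and let the added listeners use full power.

Each cell then runs a feasible schedule. Two tested cells use the same draw with probability $K$, because $\ell_w$ is uniform and $\ell_u=\pi(\ell_w)$. Their product moment is thus $K\,\mathbf EX^2+(1-K)(\mathbf EX)^2$, which is within $2\delta$ of $KV$. By Lemma 7, the whole schedule is feasible.

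**No case.** Suppose that an $\eta$-feasible schedule exists, and draw a power profile from it. Each $X_v$ is then a random function from $\{\pm1\}^{L_v}$ to $[-1,1]$. Let $\hat X_v(T)$, for $T\subseteq L_v$, be its Fourier coefficients, and put $c_v(\ell)=\hat X_v(\{\ell\})$.

Fix a constraint $(u,w,\pi)$. We compare its cells with the ideal variables
$$X_w^0(\omega)=A+A'\omega(\ell),\qquad X_u^0(\omega)=A+A'\omega(\pi(\ell)),$$
where $\ell$ is uniform on $L_w$, the variables $A,A'$ are uniform on $\{\pm\sqrt{V/2}\}$, and all three are independent. Their product moments are exactly $KV$.

By (9) and Lemma 7, every fixed quadratic form in the actual variables has expectation within $O(\delta)$ of its ideal value. In particular, for $v\in\{u,w\}$,
$$\mathbf E\sum_{|T|\ge2}\hat X_v(T)^2=O(\delta),\qquad\mathbf E\sum_{\ell\in L_w}c_u(\pi(\ell))\,c_w(\ell)=\frac V2+O(\delta).\tag{10}$$

Evaluating $\frac12(X_v(\omega)-X_v(-\omega))\le1$ at the string of signs of $c_v$ gives
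$$\|c_v\|_1\le1+\sum_{|T|\ge2}|\hat X_v(T)|.$$
By (10) and Markov's inequality, the event $\mathcal E=\{\|c_u\|_1\le2,\ \|c_w\|_1\le2\}$ has probability $1-O(\delta)$.

Now label all nodes independently, given the power profile. If $\|c_v\|_1\le2$, give node $v$ each label $\ell$ with probability at least $|c_v(\ell)|/2$. Otherwise label it arbitrarily. The fixed constraint is satisfied with probability at least
$$\frac14\,\mathbf E\Big[\mathbf 1_{\mathcal E}\sum_{\ell\in L_w}|c_u(\pi(\ell))|\,|c_w(\ell)|\Big]\ge\frac V8-O(\delta),$$
where we used (10) and $|c_v(\ell)|\le1$. For small $\delta$ this exceeds $\zeta$, for every constraint. Some labeling therefore satisfies more than a $\zeta$ fraction of the constraints, a contradiction. ∎

## 6. Location of the Critical Rate

The constant $2/3$ has a simple interpretation. A link that falls silent gives up about $R$ nats. A link that was interfering with it can then raise its power and gain up to $\log\Lambda-R$. A link that it was interfering with can gain as much again. Silence can therefore pay when $R<2(\log\Lambda-R)$. We now make this precise.

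*Proof of Theorem 2, Statement 3:*

**Upper bounds.** Let $m=\max\{1,\mathbf E[1/(H+1/\Lambda)]\}$ and $r=(864\sigma^4m\Lambda^2)^{1/3}$. Comparison with a uniform variable on $[0,1/\sigma]$ gives $m=O(\log\Lambda)$. If $\mathbf E[1/H]<\infty$, then $m=O(1)$. In either case $r\le\Lambda$ for large $\Lambda$.

Every network in $\mathcal C(\log(1+r),\Lambda)$ has $M\le\Lambda/r$ and $m_i\le m$. Hence $864\sigma^4m_iM^2\le r\le r_i$, and Theorem 3 gives
$$R_c(\Lambda)\le\log(1+r)=\tfrac23\log\Lambda+\tfrac13\log m+O(1).$$

**Lower bound for every law.** Define $k$ by $\log k=9c_0+6$, and let $\Lambda\ge k$ be large. Take three links with $g_{ii}=\Lambda$, $g_{21}=g_{32}=k\sqrt\Lambda$, and no other cross gains. Use the profile $(1,0,1)$ with probability $1/3$ and the profile $(k^{-2/3}\Lambda^{-1/2},\,k^{-1/3},\,1)$ with probability $2/3$.

In the notation of Lemma 1, the first profile has $s_1=s_3=\Lambda$. The second has $s_1,s_3\ge\frac12k^{-2/3}\sqrt\Lambda$ and $s_2\ge\frac12k^{-2/3}\Lambda$. So every link has average rate at least
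$$R=\tfrac23\log(\Lambda/2)-\tfrac49\log k-c_0 .$$

On the other hand, every constant profile satisfies $s_1s_2s_3\le\Lambda^3/(g_{21}g_{32})=(\Lambda/k)^2$. By Lemma 1, some link then has rate at most
$$\tfrac23\log(\Lambda/k)+\log2+c_0 .$$
This is less than $R$, because $\frac29\log k>2c_0+\frac53\log2$. With common target $R$, a schedule is feasible and $\mathbf p^*$ is not. Thus $R_c(\Lambda)\ge R=\frac23\log\Lambda-O(1)$.

**Lower bound under frequent deep fades.** The additional term $\frac13\log\log\Lambda$ is established in Appendix B. ∎

## 7. Conclusion

Two points are worth drawing out. First, convergence to constant powers is usually valued for its stability. Above the critical rate it is also exactly optimal, on every link at once and against every centralized policy in our model. Below that rate, the shortcomings of learning reflect the complexity of the problem itself. This is a worst-case statement, and learning remains optimal on many individual networks with low targets.

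Second, the threshold belongs to the model we have studied.² We have not treated transmitters that can predict the fading, receivers that decode interference, or links without peak limits. Whether a similar dichotomy holds in those settings remains open.

## Endnotes

1. These rationals depend only on the fading law, $R$ and $\Lambda$, and they are built into the reduction. No computability assumption on the fading law is needed. The gap $\eta$ is a positive constant, but we give no explicit bound on it.
2. We have not optimized the constants 6 and 864 in Theorem 3, and we do not determine the $O(1)$ terms in Theorem 2.

## Appendix. Remaining Proofs

### A. Proof of Lemma 6

We first allow real data and budgets on average power, and remove both in the last step. Throughout, we use the weak compactness of the set of schedules of a fixed network.

**1. A power that must fluctuate.** Choose $R'\in(R,R_c(\Lambda))$ and a network in $\mathcal C(R',\Lambda)$ on which learning is not optimal. By Lemma 2, it has a feasible schedule $\mu_0$ such that no feasible vector is componentwise at most $\mathbf E_{\mu_0}[\mathbf p]$.

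Among feasible schedules with mean at most $\mathbf E_{\mu_0}[\mathbf p]$, choose one with the least total mean power, and call its mean $\bar{\mathbf p}$. Impose $\bar{\mathbf p}$ as the budgets, and let $\mathcal M_0$ be the compact set of feasible schedules within them. Every member of $\mathcal M_0$ has mean exactly $\bar{\mathbf p}$, and none is a point mass. After renumbering the links,
$$V:=\max_{\mu\in\mathcal M_0}\mathbf E_\mu X^2>0,\qquad X=p_1-\bar p_1 .$$

Feasibility also gives $\mathbf E\log(1+\Lambda H)\ge R'$. So we can fix a rational $g\le\Lambda$ and $q_0\in(0,1)$ with $\mathbf E\log(1+gq_0H)>R$.

**2. A power that mirrors it.** Add a link that has direct gain $g$ and budget $q_0$, hears link 1 with a small gain $a$, and interferes with no one. At power $q$ its rate is $f(q,ap_1)$, where
$$f(q,\iota)=\mathbf E\log(1+H'\iota+gHq)-\mathbf E\log(1+H'\iota)$$
and $H'$ is an independent copy of $H$. Since $\mathbf EH^2<\infty$, the function $f$ is $C^2$ on $[0,1]^2$. Differentiation gives $f_q>0$, $f_{qq}<0$, $f_{q\iota}<0$ and $f_{\iota\iota}\ge0$. Let $\gamma=f_{q\iota}/f_{qq}>0$, evaluated at $(q_0,0)$.

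Set the new link's target to the maximum of $\mathbf Ef(q,ap_1)$ over joint schedules whose marginal lies in $\mathcal M_0$ and which satisfy $\mathbf Eq\le q_0$. This target exceeds $R$ for small $a$. The feasible schedules of the enlarged network, within its budgets, are exactly the maximizers. Call this set $\mathcal M_a$.

Fix a marginal $\mu\in\mathcal M_0$, and let $Q_\lambda(\iota)$ be the unique maximizer of $f(q,\iota)-\lambda q$ over $q\in[0,1]$. It is continuous in $(\lambda,\iota)$, equals 1 at $\lambda=0$, and equals 0 for large $\lambda$. So some $\lambda>0$ gives $\mathbf E_\mu Q_\lambda(ap_1)=q_0$. By strict concavity, $q=Q_\lambda(ap_1)$ is then the almost surely unique optimal use of the budget.

By continuity, $Q_\lambda(\iota_0)=q_0$ for some $\iota_0\in[0,a]$, and hence $\lambda=f_q(q_0,\iota_0)$. For small $a$, it follows that $Q_\lambda(\iota)$ is interior on $[0,a]$ and solves $f_q(Q_\lambda(\iota),\iota)=\lambda$. The mean value theorem gives $Q_\lambda(\iota)-q_0=-\gamma(\iota-\iota_0)+o(a)$. Subtracting the mean,
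$$q-q_0=-\gamma aX+o(a),\tag{11}$$
uniformly in $p_1$ and $\mu$.

Expand $f$ around $(q_0,a\bar p_1)$. The linear terms have mean zero, so the best rate for the marginal $\mu$ is
$$f(q_0,a\bar p_1)+\frac{a^2}2\big(f_{\iota\iota}-\gamma^2f_{qq}\big)(q_0,0)\;\mathbf E_\mu X^2+o(a^2),$$
uniformly in $\mu$. The coefficient of $\mathbf E_\mu X^2$ is positive. Hence $\mathbf EX^2\to V$ uniformly over $\mathcal M_a$ as $a\to0$.

Call the new link "link 2", and put $\bar p_2=q_0$ and $\kappa=1/(\gamma a)$. By (11), we can choose $a$ small, with $\kappa$ rational, so that every schedule in $\mathcal M_a$ satisfies
$$\mathbf EX=\mathbf EX'=0,\qquad|\mathbf EX^2-V|\le\delta/2,\qquad|X+X'|\le\delta/2\ \text{ a.s.}\tag{12}$$

**3. Removing real data and budgets.** For each large integer $n$, replace the gains by rationals within $1/n$ of them, without increasing any direct gain. The rate functions converge uniformly as $n\to\infty$. We may therefore choose rational targets above $R$ that converge to the original ones and are met by every member of $\mathcal M_a$.

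For each link $j$, replace its budget $\bar p_j$ by a listener with direct gain $g$ that hears only $j$, with gain $1/n$. At full power, this listener has average rate
$$f(1,0)-c\,\mathbf E[p_j]/n+O(n^{-2}),\qquad c=-f_\iota(1,0)>0.$$
Give it a rational target $f(1,0)-c\bar p_j/n-O(n^{-2})$, low enough to be met whenever $\mathbf Ep_j\le\bar p_j$. This target exceeds $R$ for large $n$, and the resulting network has a feasible schedule.

Any $n^{-2}$-feasible schedule of this network satisfies $\mathbf Ep_j\le\bar p_j+O(1/n)$. Hence, as $n\to\infty$, every weak limit point of such schedules, restricted to the links of Step 2, lies in $\mathcal M_a$. The moments in (9) are weakly continuous, and by (12) they satisfy (9) strictly on $\mathcal M_a$. So for a large enough $n$, (9) holds for every $n^{-2}$-feasible schedule. Take $\eta_0=n^{-2}$. ∎

### B. The Lower Bound Under Frequent Deep Fades

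Assume that $\mathbf P(H\le x)\ge cx$ on $[0,x_0]$, with $c,x_0>0$. Write
$$\varphi(y)=\mathbf E\log(1+yH)=\log y+\mathbf E\log H+\chi(y),$$
where
$$\chi(y)=\mathbf E\log\Big(1+\frac1{yH}\Big)=\int_0^\infty\frac{\mathbf P(H\le x)}{x(1+yx)}\,dx .$$
The function $\chi$ is positive and decreasing. The integral shows that $\chi(y)\ge c\log(1+x_0y)/y$, and that $\chi(y)=O(\log y/y)$ as $y\to\infty$.

**1. A chain whose cross gains do not fade.** Given a large $\Lambda$, define $M$ and $s$ by $s=\frac c8M^2\log M$ and $\Lambda=2sM$. Consider three links with received powers $x_i=\Lambda p_i$ and rates
$$\varphi(x_1),\qquad\varphi\Big(\frac{x_2}{1+a_2x_1}\Big),\qquad\varphi\Big(\frac{x_3}{1+a_3x_2}\Big),$$
where $a_2=(M-1)/s$ and $a_3=(M-1)/(sM)$. The common target $\varphi(s)$ is met with equality at $\mathbf x^*=(s,sM,sM)$.

Let $\Delta_i$ be the change in link $i$'s rate on moving to $\mathbf x'=(sM,s\sqrt M,sM)$. There the first SINR is $sM$, the second lies in $[sM^{-3/2},2sM^{-3/2}]$, and the third is at least $s\sqrt M/(1+M^{-1/2})$. Hence
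$$\begin{aligned}\Delta_1&\ge\log M-\chi(s),\\ \Delta_2&\ge-\tfrac32\log M+\chi(2sM^{-3/2})-\chi(s),\\ \Delta_3&\ge\tfrac12\log M-M^{-1/2}-\chi(s).\end{aligned}$$
The bounds on $\chi$ give $\chi(s)=O(M^{-2})$ and $\chi(2sM^{-3/2})\ge(2-o(1))M^{-1/2}$. With $\theta=1-1/M$, it follows that
$$\theta^2\Delta_1+\theta\Delta_2+\Delta_3\ge(1-o(1))M^{-1/2}>0.\tag{13}$$

Use $\mathbf x'$ with a small probability $t$. Otherwise use the profile $\mathbf x(t)$ whose rates are $\varphi(s)-t\Delta_i/(1-t)$. This profile respects the peak limits for small $t$, since $\mathbf x(0)=\mathbf x^*$ has entries at most $\Lambda/2$. The resulting schedule meets all three targets.

At $\mathbf x^*$, interference makes up a fraction $\theta$ of the denominator at links 2 and 3. Differentiating along the chain therefore gives
$$\frac{d}{dt}\log x_3(t)\Big|_{t=0}=-\frac{\theta^2\Delta_1+\theta\Delta_2+\Delta_3}{s\varphi'(s)},$$
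which is negative by (13). Since $x_3'=x_3^*$, a small $t>0$ gives a feasible schedule with $\mathbf Ex_3<x_3^*$.

**2. Restoring the fading.** Replace each link by a layer of $n$ links with direct gain $\Lambda$. For $i=2,3$, let every link in layer $i$ hear every link in layer $i-1$ with gain $\Lambda a_i/n$, and let all gains fade independently. With common target $\varphi(s)$, this network belongs to $\mathcal C(\varphi(s),\Lambda)$.

Run the schedule of Step 1 with equal powers within each layer. Rates are convex in the interference, so this schedule is feasible for every $n$ by Jensen's inequality.

The equilibrium $\mathbf p^*$ is constant within layers, because it is unique. On such profiles, the law of large numbers shows that the rates converge uniformly to those of Step 1. Solving layer by layer, $\Lambda\mathbf p^*\to\mathbf x^*$ as $n\to\infty$. For large $n$, the schedule thus uses less average power than $\mathbf p^*$ in the third layer, so learning is not optimal.

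Consequently $R_c(\Lambda)\ge\varphi(s)\ge\log s-c_0$. Finally, $s^3=\frac c{32}\Lambda^2\log M$ and $\log M\sim\frac13\log\Lambda$, so
$$R_c(\Lambda)\ge\tfrac23\log\Lambda+\tfrac13\log\log\Lambda-O(1).\qquad∎$$
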